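# SWITCHED WASSERSTEIN AND FISHER–RAO UPDATES FOR GAUSSIAN MIXTURES WITHOUT SMOOTHNESS OR BOUNDEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Lai and Chen introduced an algorithm for Gaussian mixture variational inference (VI) in which every component takes either a Wasserstein or a Fisher–Rao step. Their descent and stationarity theorem requires a bounded target Hessian, bounded component means, a covariance box and exact expectations, and its stepsizes shrink with the dimension. We prove the same descent inequality for every target whose log density is square integrable under Gaussians, with no restriction on the means or covariances. The iterates are relatively compact in total variation, and every limit point is a stationary mixture. For smooth targets we give explicit stepsizes that depend neither on the dimension nor on the separation of the components. With an upper covariance bound, they yield an $O(N^{-1}\log K)$ bound on a squared gradient norm after $N$ iterations with $K$ components. We show that the stepsize order $1/\log K$ is optimal. We also extend the smooth-target guarantee to Monte Carlo statistics, which Wu, Lai and Chen left open.

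## 1. Introduction

Variational inference replaces an intractable distribution by the closest member of a tractable family, measured in reverse Kullback–Leibler (KL) divergence. For multimodal targets, Gaussian mixtures are a natural family. Their components can be moved in Wasserstein geometry (Lambert et al., 2022) or in Fisher–Rao geometry (Lin et al., 2019; Arenz et al., 2023).

Wu et al. (2026) let each component choose between the two geometries at each iteration. Their main guarantee, Theorem 4.3, gives descent and an $O(N^{-1})$ stationarity bound for any such choice. It has four hypotheses:

1. the potential has a bounded Hessian;
2. all component means remain in a ball of radius $R$ throughout the run;
3. the covariances are projected onto a spectral box $[\mu_-,\mu_+]$;
4. all expectations are exact.

The first excludes the quartic targets in their experiments. The second is an unproved property of the trajectory, and the stepsizes supplied by their proof decay like $(R^2+d\mu_+)^{-1}$.

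The first three hypotheses serve to bound a Hessian pointwise. We instead expand the likelihood ratio between the new and old component in $L^2$. This uses only the variance of a log density ratio. The contribution of the other components is then controlled by the logarithm of a single weight, wherever those components lie.

We keep the update maps of Wu et al. and prove the following.

- *Descent for general targets.* Their descent inequality holds without hypotheses 1–3 (Theorem 3.2), and their theorem is a special case. All limit points are stationary, nondegenerate mixtures (Theorem 3.3).
- *Stationarity rates.* For $\beta$-smooth targets, the squared gradient norm decays like $(1+\beta\mu_++\log K)\mathcal F(q_0)/N$, times a covariance condition number if Wasserstein steps are used. For polynomial potentials and potentials of power growth, an $O(N^{-1})$ bound holds with no box (Theorem 3.4).
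- *Sharpness.* A common Fisher–Rao stepsize equal to a large constant times $1/\log K$ can increase the objective by order $\log K$, even for a standard Gaussian target (Theorem 3.6).
- *Monte Carlo statistics.* For smooth targets, the rate persists with high probability up to an explicit sampling error. The geometry may be chosen from the same batch as the update (Theorem 4.1).

**Related work.** The closest result is Theorem 4.3 of Wu et al. (2026). We follow their strategy of decreasing a separable upper bound, which comes from Arenz et al. (2020; 2023). The proximal forms of the two steps go back to Diao et al. (2023) and Khan et al. (2015).

Huix et al. (2024) prove descent for equal weights and a fixed isotropic covariance, assuming smoothness and bounded second moments along the trajectory. Che et al. (2026) analyze exact and sampled natural-gradient updates for Gaussian targets, and locally for well-separated mixtures. For a single Gaussian, Sun et al. (2025) and Lai and Chen (2026) give stochastic natural-gradient guarantees, the latter for smooth, strongly log-concave targets. For other objectives, Daudel et al. (2023) construct monotone mixture updates for $\alpha$-divergences, and Wang et al. (2026) prove convergence of Wasserstein–Fisher–Rao descent for the location-mixture likelihood.

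Viewing the natural gradient as a least-squares projection is due to Salimans and Knowles (2013). Le Fay et al. (2025) propose stepsizes inversely proportional to the standard deviation of the regression residual. Our variance rule is close to that proposal. Their convergence theorem, however, concerns exponential families and assumes relative smoothness, convexity and compactness. Controlling a constrained nonconvex method through its batch size follows Ghadimi et al. (2016).

## 2. Gaussian mixture VI and the switched algorithm

**2.1. Problem setup.** Let $\pi=Z^{-1}e^{-V}$ be a probability density, with $V:\mathbb R^d\to\mathbb R$ measurable. We minimize $\mathcal F(q):=\mathrm{KL}(q\|\pi)$ over mixtures $q=\sum_{k=1}^Kw_kq_k$ with positive weights and components $q_k=\mathcal N(m_k,C_k)$. The covariances lie in

$$\mathcal C:=\{C\succ0:\mu_-I\preceq C\preceq\mu_+I\},\qquad 0\le\mu_-<\mu_+\le\infty .$$

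The choice $\mu_-=0$, $\mu_+=\infty$ imposes no constraint. Throughout, $z\sim\gamma:=\mathcal N(0,I)$, and $c$ denotes an absolute constant.

The first assumption below is always in force. The other two are used only where stated.

**Assumption 2.1** (Integrability). $\mathbb E_p[V^2]<\infty$ for every nondegenerate Gaussian $p$.

**Assumption 2.2** (Smoothness). $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le\beta$ on $\mathbb R^d$.

**Assumption 2.3** (Moment comparison). There is $A<\infty$ such that every nondegenerate Gaussian $p$ satisfies $\mathrm{Var}_p[\log(p/\pi)]^{1/2}\le A\,(1+\mathrm{KL}(p\|\pi))$.

**Proposition 2.4.** *Assumption 2.3 holds if $V$ is a polynomial that is bounded below and $\int e^{-V/2}<\infty$. It also holds if $a\|\theta\|^s-b\le V(\theta)\le a'\|\theta\|^s+b$ for some $a,a',b,s>0$.*

This covers the circle and Rosenbrock targets of Wu et al., all finite Gaussian mixtures, and many discontinuous potentials.

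We define the component statistics without differentiating $V$. On pairs $\Delta=(u,X)$ of a vector and a symmetric matrix, use the Fisher inner product

$$\langle\Delta,\Delta'\rangle:=u^\top u'+\tfrac12\mathrm{Tr}(XX').$$

For $\phi\in L^2(\gamma)$, let $\mathsf P\phi:=\big(\mathbb E[z\phi],\mathbb E[(zz^\top-I)\phi]\big)$. With $S_k=C_k^{1/2}$, set

$$\Psi_k(z):=\log\frac{\pi}{q}(m_k+S_kz),\qquad \ell_k:=\mathbb E\Psi_k,\qquad \Gamma_k=(S_kg_k,\;S_kH_kS_k):=\mathsf P\Psi_k .$$

For smooth $V$, integration by parts gives the usual $g_k=\mathbb E_{q_k}\nabla\log(\pi/q)$ and $H_k=\mathbb E_{q_k}\nabla^2\log(\pi/q)$. In general $\nabla_{m_k}\mathcal F=-w_kg_k$ and $\nabla_{C_k}\mathcal F=-w_kH_k/2$. Also $\bar\ell:=\sum_kw_k\ell_k=-\mathcal F(q)$.

**2.2. Switched updates.** At iteration $n$, an arbitrary rule splits the components into sets $\mathcal I_n^{\mathsf W}$ and $\mathcal I_n^{\mathsf{FR}}$. Drop the indices, write $G:=C^{-1}-H$, and let $\Pi_{\mathcal C}$ clip eigenvalues to $[\mu_-,\mu_+]$. The Wasserstein step is

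$$m^+=m+\eta g,\qquad C^+=\Pi_{\mathcal C}\Big[\tfrac12\big(\widetilde C+2\eta I+(\widetilde C^2+4\eta\widetilde C)^{1/2}\big)\Big],\tag{2.1}$$

where $\widetilde C=MCM$ and $M=I-\eta G$. The Fisher–Rao step is

$$m^+=m+\tau Cg,\qquad C^+=\Pi_{\mathcal C}\big[(1+\tau)(C^{-1}+\tau G)^{-1}\big].\tag{2.2}$$

Our stepsizes will ensure $C^{-1}+\tau G\succ0$. The weights are updated by $w_{n+1,k}\propto w_{n,k}\exp(\nu_n\ell_{n,k})$, and all statistics are evaluated at $q_n$. This is Algorithm 1 of Wu et al. (2026).

**2.3. Measuring stationarity.** We use the criticality measure familiar from trust-region methods (Conn et al., 2000):

$$\chi_k:=3\sup\big\{\langle\Gamma_k,\Delta\rangle:\ \Delta=(u,X),\ \|\Delta\|\le\tfrac13,\ S_k(I+X)S_k\in\mathcal C\big\}.$$

It involves neither the stepsize nor the chosen geometry. Without constraints it equals the Fisher–Rao gradient norm $\|\Gamma_k\|$. A mixture is *stationary* if $\chi_k=0$ and $\ell_k=\bar\ell$ for all $k$; these are the first-order conditions for $\mathcal F$. Along the iterates, define

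$$\mathcal G_n:=\sum_kw_{n+1,k}\,\chi_{n,k}+\sum_kw_{n,k}\,|\ell_{n,k}-\bar\ell_n| .$$

The updated weights appear in the first sum just as they do in the residual of Wu et al.,

$$\mathcal R_n:=\sum_{k\in\mathcal I_n^{\mathsf W}}w_{n+1,k}\frac{W_2^2(q_{n+1,k},q_{n,k})}{\eta_{n,k}^2}+\sum_{k\in\mathcal I_n^{\mathsf{FR}}}w_{n+1,k}\frac{\mathrm{KL}(q_{n+1,k}\|q_{n,k})}{\tau_{n,k}^2}+\frac{\mathrm{KL}(w_n\|w_{n+1})}{\nu_n^2}.$$

## 3. Descent and stationarity with exact statistics

**3.1. Descent for general targets.** Two quantities replace the Hessian bound:

$$\sigma_k^2:=\mathrm{Var}_{q_k}\Big[\log\frac\pi q\Big],\qquad \Lambda_k^2:=\mathbb E_{q_k}\Big[\log^2\frac q{q_k}\Big].$$

Lemma A.2 shows that $\Lambda_k\le2+\log(1/w_k)$ for every mixture.

**Definition 3.1.** A number $B$ is *admissible* for component $k$ if either

- (a) $B\ge1+\sigma_k$, or
- (b) Assumption 2.2 holds and $B\ge1+\Lambda_k+\beta\|C_k\|_{\rm op}$.

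**Theorem 3.2** (Descent). *Let $B_{n,k}$ be admissible for component $k$ of $q_n$, and suppose*

$$0<\tau_{n,k}\le\frac1{128B_{n,k}},\qquad0<\eta_{n,k}\le\frac{\mu_{\min}(C_{n,k})}{128B_{n,k}},\tag{3.1}$$

*and $0<\nu_n\le1$. Then, for every switching rule, the iterates are well defined and*

$$\begin{aligned}\mathcal F(q_{n+1})\le\mathcal F(q_n)&-\sum_{k\in\mathcal I_n^{\mathsf W}}\frac{w_{n+1,k}}{4\eta_{n,k}}W_2^2(q_{n+1,k},q_{n,k})\\&-\sum_{k\in\mathcal I_n^{\mathsf{FR}}}\frac{w_{n+1,k}}{2\tau_{n,k}}\mathrm{KL}(q_{n+1,k}\|q_{n,k})-\frac{\mathrm{KL}(w_n\|w_{n+1})}{\nu_n}.\end{aligned}$$

This contains Theorem 4.3 of Wu et al. Under their hypotheses,

$$\Big|\log\frac q{q_k}(\theta)\Big|\le\max_j\Big|\log\frac{q_j}{q_k}(\theta)\Big|\le\frac d2\log\frac{\mu_+}{\mu_-}+\frac{(\|\theta\|+R)^2}{2\mu_-}.$$

A single number $B(\beta,\mu_\pm,d,R)$ is therefore admissible throughout the run. Their bound on $\mathcal R_n$ follows by summing over $n$.

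Without those hypotheses we use one of two rules. Each takes equality in (3.1).

- The *variance rule* sets $B_{n,k}=1+\sigma_{n,k}$.
- The *smooth rule*, available under Assumption 2.2, sets $B_{n,k}=3+\log(1/w_{n,k})+\beta\|C_{n,k}\|_{\rm op}$.

The next theorem shows that a component can escape or degenerate only while its weight vanishes.

**Theorem 3.3** (Limit points). *Use either rule, a constant $\nu\in(0,1]$, any $\mathcal C$ and any switching rule. Every subsequence of $(q_n)$ has a further subsequence converging in total variation to a stationary mixture $q_\infty$ of at most $K$ nondegenerate Gaussians. Moreover, $\mathcal F(q_\infty)=\lim_n\mathcal F(q_n)$.*

**3.2. Stationarity rates.** Let $F_0\ge\mathcal F(q_0)$. Let $\kappa$ bound the condition number of every covariance at which a Wasserstein step is taken in the first $N$ iterations, with $\kappa=1$ if there are none. This factor converts Wasserstein progress into the Fisher–Rao norm. One may always take $\kappa=\mu_+/\mu_-$.

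**Theorem 3.4** (Stationarity). *Consider either of the following settings.*

1. *Assumption 2.2 holds, $\mu_+<\infty$, the smooth rule is used, and $\bar B:=3+\log K+\beta\mu_+$.*
2. *Assumption 2.3 holds, $\mathcal C$ is arbitrary, the variance rule is used, and $\bar B:=3+\log K+A(1+F_0+\log K)$.*

*For a constant $\nu\in[1/\bar B,1/2]$ and any switching rule,*

$$\frac1N\sum_{n<N}\mathcal G_n\le74\sqrt\kappa\left(\sqrt{\frac{\bar BF_0}N}+\frac{F_0}N\right).$$

*In particular, $\min_{n<N}\mathcal G_n^2\le c\,\kappa\bar BF_0/N$ for $N\ge F_0/\bar B$.*

The practical rule of Wu et al. stops using Wasserstein steps after a fixed number of iterations. From that point the theorem applies with $\kappa=1$. In the first setting, the bound then involves none of $d$, $R$ and $\mu_-$, except through the initial objective.

Their residual $\mathcal R_n$ averages squared displacements, so it is more sensitive to light components than $\mathcal G_n$. It can also be bounded without bounded means, at the cost of a factor $\log N$.

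**Corollary 3.5.** *In the first setting of Theorem 3.4, with $\mu_->0$,*

$$\frac1N\sum_{n<N}\mathcal R_n\le c\max\{1,\mu_-^{-1}\}\,\frac{(\bar B+\nu F_0+\log N)(1+F_0)}N .$$

**3.3. Sharpness of the stepsizes.** For equal weights and $\beta\|C_k\|_{\rm op}=O(1)$, Theorem 3.2 allows $\tau$ of order $1/\log K$ and $\eta$ of order $\mu_{\min}(C_k)/\log K$. Neither order can be increased.

**Theorem 3.6** (Sharpness). *There are absolute constants $T_1,T_2,c_1>0$ for which the unprojected updates have the following properties.*

1. *For infinitely many $K$, there is an equal-weight mixture in dimension $1+\log_2K$ such that, for $\pi=\mathcal N(0,I)$ and any $\nu$, one Fisher–Rao iteration with common stepsize $T_1/\log K$ increases $\mathcal F$ by at least $c_1\log K$. All covariances are at most $2I$ before and after the step.*
2. *For each $\mu\in(0,1]$ and all large $K$, there are a unit-variance Gaussian target on $\mathbb R$ and an equal-weight mixture with $C_1=\mu$ such that a Wasserstein step of size $T_2\mu/\log K$ on the first component increases $\mathcal F$, provided $\nu$ and the other stepsizes are small enough.*

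The examples remain valid for any box containing the old and new covariances. Proofs for this section are in Appendices B and C.

## 4. Stationarity with Monte Carlo statistics

For each component and iteration, draw fresh independent $z_1,\dots,z_J\sim\gamma$. Let $\widehat{\mathbb E}$ average over the $2J$ points $\pm z_j$. The operator $\mathsf P$ has two unbiased estimators,

$$\widehat{\mathsf P}_0\phi:=\big(\widehat{\mathbb E}[z\phi],\ \widehat{\mathbb E}[(zz^\top-I)\phi]\big),\qquad\widehat{\mathsf P}_1\phi:=\big(\widehat{\mathbb E}[\nabla\phi],\ \mathrm{Sym}\,\widehat{\mathbb E}[\nabla\phi\,z^\top]\big).$$

Write $\Psi_k=\Phi_k-f_k$, where $\Phi_k=\log(\pi/q_k)$ and $f_k=\log(q/q_k)$ are evaluated at $m_k+S_kz$. Take $\widehat\ell_k=\widehat{\mathbb E}\Psi_k$ and one of

$$\widehat\Gamma_k=\widehat{\mathsf P}_1\Phi_k-\widehat{\mathsf P}_0f_k\quad(\Upsilon:=1),\qquad\qquad\widehat\Gamma_k=\widehat{\mathsf P}_1\Psi_k\quad(\Upsilon:=\mu_+/\mu_-).$$

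The second is Stein's estimator for the whole log density ratio. The first needs no lower covariance bound. Both use $2J$ value–gradient evaluations of $V$ per component, and $Z$ cancels from the updates.

**Theorem 4.1** (Monte Carlo stationarity). *In the first setting of Theorem 3.4, run the algorithm with these estimates and $\nu=1/\bar B$. The switching rule may depend on the current batch. Let $0<\epsilon\le1/2$, $0<\alpha<1$, and*

$$J\ge c\,\Upsilon d^2\epsilon^{-2}\log^5(8KN/\alpha).$$

*With probability at least $1-\alpha$, the first $N$ iterations are well defined, each satisfies $\mathcal F(q_{n+1})\le\mathcal F(q_n)+7\epsilon^2\bar B$, and*

$$\frac1N\sum_{n<N}\mathcal G_n\le74\sqrt\kappa\left(\sqrt{\frac{\bar BF_0}N}+\frac{F_0}N+5\epsilon\bar B\right).$$

*Here $\chi_{n,k}$ and $\ell_{n,k}$ in $\mathcal G_n$ are the exact quantities at the random iterates.*

Accuracy $\rho\le1$ therefore requires $O(1+\kappa\bar BF_0\rho^{-2})$ iterations, with batches of size $\widetilde O(\Upsilon\kappa\bar B^2d^2\rho^{-2})$. No bound on the means, the weights or the estimator variance is assumed. The proof is in Appendix D.

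## 5. Conclusions

Descent of the switched algorithm and stationarity of its limit points require only square integrability of the potential. For smooth targets, interaction between components costs a logarithmic factor in the stepsize, and that factor is necessary.

The guarantees concern stationarity rather than global optimality, and the constants are not optimized. The Monte Carlo theorem retains smoothness and an upper covariance bound, and its batch grows with the accuracy. Like the theorem of Wu et al., our results do not cover Wasserstein steps larger than the smallest covariance eigenvalue. Theorem 3.6 shows that a general descent guarantee cannot cover all stepsizes up to that size.

## References

O. Arenz, M. Zhong, and G. Neumann. Trust-region variational inference with Gaussian mixture models. *Journal of Machine Learning Research*, 21, 2020.

O. Arenz, P. Dahlinger, Z. Ye, M. Volpp, and G. Neumann. A unified perspective on natural gradient variational inference with Gaussian mixture models. *Transactions on Machine Learning Research*, 2023.

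B. Che, Y. Chen, D. Z. Huang, X. Mao, and W. Wang. Adaptive exponential integration for stable Gaussian mixture black-box variational inference. arXiv:2601.14855, 2026.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, 2000.

K. Daudel, R. Douc, and F. Roueff. Monotonic alpha-divergence minimisation for variational inference. *Journal of Machine Learning Research*, 24, 2023.

M. Z. Diao, K. Balasubramanian, S. Chewi, and A. Salim. Forward–backward Gaussian variational inference via JKO in the Bures–Wasserstein space. *ICML*, 2023.

S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 155, 2016.

T. Huix, A. Korba, A. Durmus, and E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*, 2024.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

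M. E. Khan, P. Baqué, F. Fleuret, and P. Fua. Kullback–Leibler proximal variational inference. *NeurIPS*, 2015.

Z. Lai and Y. Chen. Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109, 2026.

M. Lambert, S. Chewi, F. Bach, S. Bonnabel, and P. Rigollet. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.

Y. Le Fay, N. Chopin, and S. Barthelmé. Least squares variational inference. arXiv:2502.18475, 2025.

W. Lin, M. E. Khan, and M. Schmidt. Fast and simple natural-gradient variational inference with mixture of exponential-family approximations. *ICML*, 2019.

T. Salimans and D. A. Knowles. Fixed-form variational posterior approximation through stochastic linear regression. *Bayesian Analysis*, 8(4), 2013.

F. Sun, I. Fatkhullin, and N. He. Natural gradient VI: Guarantees for non-conjugate models. *NeurIPS*, 2025.

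X. Wang, Z. Jiang, Z. Li, M. Liu, Y. Wang, and J. Yang. Convergence and global optimality of Wasserstein–Fisher–Rao descent for Gaussian mixtures. arXiv:2611.14428, 2026.

J. Wu, Z. Lai, and Y. Chen. Switched Wasserstein and Fisher–Rao updates for Gaussian mixture variational inference. Preprint, 2026.

## Appendix

Appendix A proves the curvature estimate on which the upper bounds rest. Appendix B derives descent and stationarity, allowing errors in the statistics for later use. Appendix C constructs the examples for Theorem 3.6, and Appendix D bounds the Monte Carlo errors.

## Appendix A. Curvature of the frozen component objectives

Fix a mixture $q$ and a component $q_k=\mathcal N(m,C)$, and let $S=C^{1/2}$. We say that $p=\mathcal N(m+Su,S(I+X)S)$ has coordinates $\Delta=(u,X)$. In the variable $z=S^{-1}(\theta-m)$, the two Gaussians become $\gamma$ and $\mathcal N(u,I+X)$. Put

$$r:=\|\Delta\|,\qquad\mathsf D:=\mathrm{KL}(p\|q_k),\qquad s_\Delta(z):=u^\top z+\tfrac12(z^\top Xz-\mathrm{Tr}X).$$

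Then $\mathbb Es_\Delta=0$, $\mathbb Es_\Delta^2=r^2$, and $\langle\mathsf P\phi,\Delta\rangle=\mathbb E[\phi s_\Delta]$. Consequently,

$$\|\mathsf P\phi\|\le\mathrm{Var}(\phi)^{1/2}.\tag{A.1}$$

**A.1. Likelihood ratios and interaction moments.**

**Lemma A.1.** *We always have $\min\{r^2,r/2\}\le4\mathsf D$. If $r\le1/3$, then $\mathsf D\le r^2$. If $r\le1/2$, then*

$$\|p/\gamma-1-s_\Delta\|_{L^2(\gamma)}\le4r^2.$$

*Proof.* The eigenvalues $x_i$ of $X$ satisfy $|x_i|\le\sqrt2r$, and

$$\mathsf D=\tfrac12\|u\|^2+\tfrac12\sum_i\big(x_i-\log(1+x_i)\big).$$

The inequality $x-\log(1+x)\ge x^2/(2+2|x|)$ gives $\mathsf D\ge r^2/(2+2\sqrt2r)$, which proves the first claim. The second follows from $x-\log(1+x)\le x^2$ for $x\ge-1/2$.

Let $r\le1/2$. Gaussian integration gives $\mathbb E_ps_\Delta=r^2+\frac12u^\top Xu$ and $\mathbb E(p/\gamma)^2=e^\lambda$, where

$$\lambda:=u^\top(I-X)^{-1}u-\tfrac12\log\det(I-X^2).$$

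Hence

$$\|p/\gamma-1-s_\Delta\|_{L^2(\gamma)}^2=(e^\lambda-1-\lambda)+(\lambda-r^2-u^\top Xu).$$

Write $a=\|u\|^2$ and $b=\frac12\|X\|_{\rm F}^2$, so that $r^2=a+b$. Since $x_i^2\le2b\le1/2$, we have $(I-X)^{-1}\preceq4I$ and $0\le\lambda\le4a+2b\le4r^2\le1$. The first bracket is thus at most $\frac34\lambda^2\le12r^4$. The second equals

$$u^\top X^2(I-X)^{-1}u+\tfrac12\sum_i\big(-\log(1-x_i^2)-x_i^2\big)\le8ab+2b^2\le4r^4.\qquad\square$$

**Lemma A.2.** *Let $f_k=\log(q/q_k)$ and $L_k=\log(1/w_k)$. Then $f_k\ge-L_k$, and $\|f_k\|_{L^s(q_k)}\le L_k+s$ for every $s\ge1$.*

*Proof.* The lower bound restates $q\ge w_kq_k$. Since $\mathbb E_{q_k}e^{f_k}=1$, Markov's inequality gives $q_k(f_k>x)\le e^{-x}$. The positive part of $f_k$ therefore has $L^s$ norm at most $s$. $\square$

**A.2. The curvature estimate.** The frozen objective of Wu et al., shifted by $\log Z$, is

$$\mathcal J_k(p):=\mathrm{KL}(p\|q_k)+\mathbb E_p\log\frac q\pi+L_k=\mathrm{KL}(p\|\pi)+\mathbb E_p[f_k+L_k].$$

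In particular,

$$\mathcal J_k(p)\ge\mathrm{KL}(p\|\pi)\ge0,\qquad\mathcal J_k(q_k)=L_k-\ell_k.\tag{A.2}$$

**Lemma A.3.** *Let $B$ be admissible. Then $\|SH_kS\|_{\rm op}\le\sqrt2B$, and*

$$\mathcal J_k(p)-\mathcal J_k(q_k)\le-\langle\Gamma_k,\Delta\rangle+20B\,\mathsf D.\tag{A.3}$$

*In case (a) of Definition 3.1, inequality (A.3) holds for $r\le1/2$, and $\|\Gamma_k\|\le B$. In case (b), it holds for every Gaussian $p$.*

*Proof.* Define

$$\mathrm{Rem}(\phi):=\mathbb E_p\phi-\mathbb E\phi-\langle\mathsf P\phi,\Delta\rangle=\mathbb E[\phi\,(p/\gamma-1-s_\Delta)].$$

Then $\mathcal J_k(p)-\mathcal J_k(q_k)+\langle\Gamma_k,\Delta\rangle=\mathsf D+\mathrm{Rem}(-\Psi_k)$. The remainder vanishes on constants, so Lemma A.1 gives

$$|\mathrm{Rem}(\phi)|\le16\,\mathrm{Var}(\phi)^{1/2}\,\mathsf D\qquad(r\le1/2).\tag{A.4}$$

Together with (A.1), this proves case (a).

In case (b), write $-\Psi_k=\widetilde V-\frac12\|z\|^2+f_k+\text{const}$, where $\widetilde V(z)=V(m+Sz)$. The Hessian of $\widetilde V$ has norm at most $b:=\beta\|C\|_{\rm op}$. By (A.1), $\|SH_kS\|_{\rm op}\le b+1+\sqrt2\Lambda_k\le\sqrt2B$. We bound the three remainders separately.

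First, $\mathrm{Rem}(-\frac12\|z\|^2)=-\frac12\|u\|^2\le0$.

For $\widetilde V$ we argue as in Lemma A.5 of Wu et al. Let $Y=(I+X)^{1/2}-I$, so that $z+u+Yz\sim p$ and $2Y=X-Y^2$. Taylor's theorem and Gaussian integration by parts give

$$\mathrm{Rem}(\widetilde V)\le\tfrac b2\big(\|u\|^2+\|Y\|_{\rm F}^2\big)-\tfrac12\mathrm{Tr}\big(\mathbb E[\nabla^2\widetilde V]Y^2\big)\le b\big(\|u\|^2+\|Y\|_{\rm F}^2\big)\le2b\,\mathsf D .$$

The last step uses $\mathsf D=\frac12(\|u\|^2+\|Y\|_{\rm F}^2)+\mathrm{Tr}Y-\log\det(I+Y)$.

For $f_k$, inequality (A.4) applies when $r\le1/2$. When $r>1/2$, we use $\mathbb E_pf_k=\mathsf D-\mathrm{KL}(p\|q)\le\mathsf D$. Cauchy–Schwarz and $r\le8\mathsf D$ then give

$$\mathrm{Rem}(f_k)\le\mathsf D+\Lambda_k\sqrt{1+r^2}\le\mathsf D+\sqrt5\Lambda_kr\le(1+18\Lambda_k)\mathsf D.$$

The total coefficient of $\mathsf D$ is at most $2+2b+18\Lambda_k\le20B$. $\square$

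*Proof of Proposition 2.4.* Shift $V$ so that $V\ge0$. For a polynomial in a Gaussian vector, any two $L^s$ norms with $0<s<\infty$ are comparable, with constants depending only on the exponents and the degree (Janson, 1997, Theorem 5.10). Apply this to $V$ in the first case and to $\|\theta\|^2$ in the second. In both cases, $\|V\|_{L^2(p)}\le A'(1+\mathbb E_pV)$ uniformly over Gaussians $p$.

The entropy inequality gives $\frac12\mathbb E_pV\le\mathrm{KL}(p\|\pi)+\log\mathbb E_\pi e^{V/2}$, and the last term is finite. Finally, $\mathrm{Var}_p[\log p]=d/2$. $\square$

## Appendix B. Proofs of descent and stationarity

**B.1. One component.** Set $(t,\kappa_0)=(\tau,1)$ for a Fisher–Rao step. For a Wasserstein step, set $t=\eta/\mu_{\min}(C)$ and $\kappa_0=\mu_{\max}(C)/\mu_{\min}(C)$.

**Lemma B.1.** *Let $C\in\mathcal C$, let $B$ be admissible, and let $128tB\le1$. Suppose the step uses $\widehat\Gamma=(S\widehat g,S\widehat HS)$, with error $\zeta:=\|\widehat\Gamma-\Gamma_k\|\le B$. Then its output $q_k^+$ is well defined. The decrease $\delta_k:=\mathcal J_k(q_k)-\mathcal J_k(q_k^+)$ satisfies, for some $\vartheta_k\ge0$,*

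$$\delta_k\ge\vartheta_k-2t\zeta^2,\qquad\chi_k\le\zeta+6\vartheta_k+\sqrt{8\kappa_0\vartheta_k/t}.\tag{B.1}$$

*If $\zeta=0$, then also $\delta_k\ge\mathrm{KL}(q_k^+\|q_k)/(2\tau)$ for Fisher–Rao, and $\delta_k\ge W_2^2(q_k^+,q_k)/(4\eta)$ for Wasserstein.*

*Proof.* Let $\widehat G=C^{-1}-\widehat H$. Lemma A.3 gives $\|S\widehat HS\|_{\rm op}\le2\sqrt2B$, so

$$t\,\|S\widehat GS\|_{\rm op}\le4tB\le1/32.\tag{B.2}$$

In case (a) we also have $\|\widehat\Gamma\|\le2B$. Each step minimizes a model $\mathcal M$ that vanishes at $q_k$. We set $\vartheta_k:=-\min\mathcal M\ge0$ and show, for both geometries, that every feasible $\Delta$ with $\|\Delta\|\le1/3$ satisfies

$$\langle\widehat\Gamma,\Delta\rangle\le\vartheta_k+\frac{2\kappa_0}t\|\Delta\|^2.\tag{B.3}$$

*Fisher–Rao step.* By (B.2), $C^{-1}+\tau\widehat G\succ0$. Take

$$\mathcal M(\Delta):=-\langle\widehat\Gamma,\Delta\rangle+(1+\tau^{-1})\mathsf D-\tfrac12\|u\|^2\ \ge\ -\langle\widehat\Gamma,\Delta\rangle+\mathsf D/\tau .$$

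The optimal mean has $u=\tau S\widehat g$. Up to a constant, the covariance part of $2\tau\mathcal M$ is

$$\mathrm{Tr}[(C^{-1}+\tau\widehat G)C']-(1+\tau)\log\det C'.$$

In an eigenbasis of $C^{-1}+\tau\widehat G$, Hadamard's inequality reduces its minimization over $\mathcal C$ to scalar problems. Their solution is (2.2).

At the minimizer $\mathcal M\le0$. In case (a), Lemma A.1 then gives $\min\{r^2,r/2\}\le8\tau Br\le r/16$, so $r\le1/16$. Thus (A.3) applies in both cases and yields

$$\delta_k\ge\vartheta_k+\mathsf D/(2\tau)-\zeta r.$$

By Lemma A.1,

$$\zeta r\le\max\{2\zeta\sqrt{\mathsf D},\,8\zeta\mathsf D\}\le\mathsf D/(2\tau)+2\tau\zeta^2 .$$

This proves both claims about $\delta_k$. Inequality (B.3) follows from $\mathsf D\le r^2$ for $r\le1/3$.

*Wasserstein step.* Parametrize candidates by $m'=m+Su$ and a factor $S'=S(I+Y)$ with $S'S'^\top\in\mathcal C$. Here $Y$ need not be symmetric. Put

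$$\varrho^2:=\|u\|^2+\|Y\|_{\rm F}^2,\qquad\mathsf d^2:=\|Su\|^2+\|SY\|_{\rm F}^2,\qquad\varphi(Y):=\mathrm{Tr}Y-\log|\det(I+Y)|.$$

Then $\varrho^2/t\le\mathsf d^2/\eta\le\kappa_0\varrho^2/t$. Coupling through $z$ shows that $\mathsf d$ is at least the Wasserstein distance to $q_k$. Take

$$\mathcal M(u,Y):=-\langle\widehat\Gamma,(u,Y+Y^\top)\rangle+\varphi(Y)+\frac{\mathsf d^2}{2\eta}.$$

With $M=I-\eta\widehat G$, this differs by a constant from

$$\frac{\|m'-m-\eta\widehat g\|^2+\|S'-MS\|_{\rm F}^2}{2\eta}-\log|\det S'| .$$

By von Neumann's trace inequality, a minimizer keeps the singular vectors of $MS$. It replaces each singular value $\varsigma$ by $\frac12(\varsigma+\sqrt{\varsigma^2+4\eta})$, clipped to $[\sqrt{\mu_-},\sqrt{\mu_+}]$. This is (2.1).

By (B.2), $\|M-I\|_{\rm op}\le1/32$, so

$$\tfrac{31}{32}\sqrt{\mu_{\min}(C)}\le\varsigma\le\tfrac{33}{32}\sqrt{\mu_{\max}(C)}.$$

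The ratio of the new singular value to $\varsigma$ lies in $[1,1+2t]$ before clipping, and in $[\frac{32}{33},\frac{32}{31}]$ after it. Hence $S'=UMS$ with $\|U-I\|_{\rm op}\le1/31$.

It follows that $Y=S^{-1}(UM-I)S$ has eigenvalues of modulus at most $1/2$. For such complex numbers, $|y-\log(1+y)|\le|y|^2$. Schur's inequality now gives

$$|\varphi(Y)|\le\varrho^2,\qquad\mathsf D=\tfrac12\varrho^2+\varphi(Y)\le\tfrac32\varrho^2 .$$

The output has coordinates $\Delta=(u,Y+Y^\top+YY^\top)$, and $\|(u,Y+Y^\top)\|\le\sqrt2\varrho$. In case (a), $\mathcal M\le0$ implies $(64B-1)\varrho^2\le2\sqrt2B\varrho$. Hence $\varrho\le1/20$ and $r\le1/2$. Thus (A.3) applies in both cases.

The term $YY^\top$ contributes at most $B\varrho^2$ to the right side of (A.3), and $20B\mathsf D\le30B\varrho^2$. Therefore

$$\delta_k\ge\vartheta_k+\frac{\mathsf d^2}{2\eta}-32B\varrho^2-\sqrt2\zeta\varrho\ \ge\ \vartheta_k+\frac{\mathsf d^2}{4\eta}-\sqrt2\zeta\varrho .$$

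Since $\sqrt2\zeta\varrho\le\varrho^2/(4t)+2t\zeta^2$, both claims about $\delta_k$ follow.

For (B.3), evaluate $\mathcal M$ at $Y=(I+X)^{1/2}-I$. Here $\|X\|_{\rm op}\le1/2$, so $\varrho\le\|\Delta\|$ and $\varphi(Y)\le\varrho^2$. Using $2Y=X-Y^2$, we obtain

$$\mathcal M\le-\langle\widehat\Gamma,\Delta\rangle+\Big(\sqrt2B+1+\frac{\kappa_0}{2t}\Big)\|\Delta\|^2,$$

which implies (B.3).

*The bound on $\chi_k$.* Since $\mathcal C$ is convex, (B.3) applies to $\lambda\Delta$ for $0<\lambda\le1$. Hence

$$\chi_k\le\zeta+\frac{3\vartheta_k}\lambda+\frac{2\kappa_0\lambda}{3t}.$$

Choose $\lambda=\min\{1,3\sqrt{t\vartheta_k/(2\kappa_0)}\}$, or let $\lambda\downarrow0$ if $\vartheta_k=0$. $\square$

**B.2. One iteration.** Suppose the weight update uses $\widehat\ell=\ell+\xi$. Write $\mathsf D^+=\mathrm{KL}(w^+\|w)$ and $\mathsf D^-=\mathrm{KL}(w\|w^+)$.

**Lemma B.2.** *The following inequalities hold:*

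$$\mathcal F(q)-\mathcal F(q^+)\ge(\nu^{-1}-1)\mathsf D^++\nu^{-1}\mathsf D^-+\sum_kw_k^+\delta_k-\langle w^+-w,\xi\rangle,\tag{B.4}$$

$$\sum_kw_k|\ell_k-\bar\ell|\le\nu^{-1}\big(2\mathsf D^-+\sqrt{2\mathsf D^-}\big)+2\sum_kw_k|\xi_k|,\tag{B.5}$$

$$\sum_kw_k^+L_k\le\log K+\mathsf D^+.\tag{B.6}$$

*Proof.* The laws $w_k^+q_k^+(\theta)$ and $w_kq_k(\theta)\pi(\theta)/q(\theta)$ on $(k,\theta)$ have marginals $q^+$ and $\pi$. Data processing gives the separable bound

$$\mathcal F(q^+)\le\sum_kw_k^+\big(\log w_k^++\mathcal J_k(q_k^+)\big)=\mathsf D^+-\langle w^+,\ell\rangle-\sum_kw_k^+\delta_k .$$

Now (B.4) follows from $\mathcal F(q)=-\langle w,\ell\rangle$ and $\nu\langle w^+-w,\widehat\ell\rangle=\mathsf D^++\mathsf D^-$.

Next, $\nu(\widehat\ell_k-\langle w,\widehat\ell\rangle)=\log(w_k^+/w_k)+\mathsf D^-$ has mean zero under $w$. Its mean absolute value is twice the mean of its positive part. By $\log x\le x-1$, this is at most $2\mathsf D^-+\|w^+-w\|_1$. Pinsker's inequality gives (B.5).

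Finally, the left side of (B.6) equals $\mathsf D^+$ plus the entropy of $w^+$. $\square$

*Proof of Theorem 3.2.* Take $\xi=0$ in (B.4), discard the nonnegative first term, and apply the last claim of Lemma B.1. $\square$

**B.3. Limit points.**

*Proof of Theorem 3.3.* The values $\mathcal F(q_n)$ decrease to some $F_\infty\ge0$. By (B.1) and (B.4), $\mathsf D_n^-\to0$ and $w_{n+1,k}\vartheta_{n,k}\to0$. Pass to a subsequence along which $w_n\to w$. By Pinsker's inequality, $w_{n+1}\to w$ as well. Call $k$ *active* if $w_k>0$.

By (A.2),

$$\sum_kw_{n,k}\mathrm{KL}(q_{n,k}\|\pi)\le\log K+\mathcal F(q_0).$$

Thus $\mathrm{KL}(q_{n,k}\|\pi)$ is bounded for active $k$. Sublevel sets of $\mathrm{KL}(\cdot\|\pi)$ are weakly compact. A weak limit of Gaussians is Gaussian, with convergent parameters, and finite divergence excludes a singular covariance.

After a further extraction, $(m_{n,k},C_{n,k})\to(m_k,C_k)$ with $C_k\in\mathcal C$ for every active $k$. Hence $q_n\to q_\infty:=\sum_{k\text{ active}}w_k\mathcal N(m_k,C_k)$ in $L^1$. We may assume convergence almost everywhere too.

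Fix an active $k$ and let $\phi_n=\sqrt{q_{n,k}}\log(\pi/q_n)$. The densities $q_{n,k}$ are dominated by a multiple of one Gaussian. Assumption 2.1 and Lemma A.2 therefore bound $\phi_n$ in $L^2(\mathrm d\theta)$. Since $\phi_n$ converges almost everywhere, it converges weakly to the same limit.

The statistic $\ell_{n,k}$ and the entries of $\Gamma_{n,k}$ are inner products of $\phi_n$ with $P_n\sqrt{q_{n,k}}$, where $P_n$ is a polynomial of degree at most two with convergent coefficients. These factors converge strongly in $L^2$. So the statistics converge to those of $q_\infty$.

The same bounds show that $B_{n,k}$ stays bounded, as does the condition number of $C_{n,k}$. Then (B.1) gives $\chi_{n,k}\to0$. Any fixed feasible $(m',C')$ near $(m_k,C_k)$ eventually has coordinates of norm at most $1/3$ relative to $q_{n,k}$. In the limit,

$$g_k^\top(m'-m_k)+\tfrac12\mathrm{Tr}[H_k(C'-C_k)]\le0 .$$

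Convexity extends this to all feasible $(m',C')$, so $\chi_k=0$. Finally, (B.5) gives $\ell_k=-F_\infty$ for every active $k$. Thus $q_\infty$ is stationary and $\mathcal F(q_\infty)=F_\infty$. $\square$

**B.4. Rates.**

*Proof of Theorem 3.4.* Individual stepsizes need not be bounded below. We use instead the average bound

$$\sum_kw_k^+B_k\le\bar B+\mathsf D^+.\tag{B.7}$$

In the first setting this follows from (B.6). In the second, $\sigma_k\le A(1+\mathrm{KL}(q_k\|\pi))+L_k+2$. By (A.2), (B.6) and $\langle w^+-w,\ell\rangle\ge\mathsf D^+$,

$$\sum_kw_k^+\mathrm{KL}(q_k\|\pi)\le\log K+\mathsf D^+-\langle w^+,\ell\rangle\le\log K+F_0,$$

and (B.7) follows again. Define

$$\mathcal E_n:=\tfrac14\mathsf D^++\nu^{-1}\mathsf D^-+\sum_kw_k^+\vartheta_k .$$

For use in Appendix D, allow errors $\zeta_k,|\xi_k|\le\epsilon B_k$ with $\epsilon\le1/2$ in the first setting, where also $\sum_kw_kB_k\le\bar B$. Since $8/t=1024B_k$, inequalities (B.1), (B.7) and Cauchy–Schwarz give

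$$\sum_kw_k^+\chi_k\le\epsilon(\bar B+4\mathcal E_n)+6\mathcal E_n+32\sqrt{\kappa(\bar B+4\mathcal E_n)\mathcal E_n}.$$

By (B.5), the weight term of $\mathcal G_n$ is at most $2\mathcal E_n+\sqrt{2\bar B\mathcal E_n}+2\epsilon\bar B$. Adding the two,

$$\mathcal G_n\le3\epsilon\bar B+34\sqrt{\kappa\bar B\mathcal E_n}+74\sqrt\kappa\,\mathcal E_n.\tag{B.8}$$

With exact statistics, $\epsilon=0$, and (B.1) and (B.4) give $\sum_n\mathcal E_n\le F_0$. Average (B.8) and use concavity of the square root. $\square$

*Proof of Corollary 3.5.* Let $\mathcal E'_n=\mathcal F(q_n)-\mathcal F(q_{n+1})$. By (B.4), $\sum_kw_k^+\delta_k\le\mathcal E_n'$ and $\mathsf D^-/\nu\le\mathcal E'_n$. Lemma B.1 then gives

$$\mathcal R_n\le512\max\{1,\mu_-^{-1}\}\sum_kw_k^+B_k\delta_k+\bar B\mathcal E_n' .$$

Set $T=2\nu F_0+2\log(KN)$, so that $B_k\le\bar B+T+(L_k-T)_+$. By (A.2), $0\le\delta_k\le j_k:=L_k-\ell_k$. Jensen's inequality gives $\sum_kw_ke^{\nu\ell_k}\ge e^{-\nu F_0}$. Since $\nu\le1/2$,

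$$w_k^+\le\exp(\nu F_0-L_k/2-\nu j_k).$$

Using $j_ke^{-\nu j_k}\le\bar B$ and $(L_k-T)_+e^{-L_k/2}\le e^{-T/2}$, we obtain

$$\sum_kw_k^+B_k\delta_k\le(\bar B+T)\mathcal E_n'+K\bar Be^{\nu F_0-T/2}=(\bar B+T)\mathcal E_n'+\bar B/N .$$

Averaging over $n$ completes the proof. $\square$

## Appendix C. Proof of sharpness

For equal weights,

$$\mathcal F(q)=\frac1K\sum_k\big(\mathrm{KL}(q_k\|\pi)+\mathbb E_{q_k}f_k\big)=\frac1K\sum_k\mathrm{KL}(q_k\|\pi)+\mathsf H(k\mid\theta)-\log K,\tag{C.1}$$

where $\mathsf H(k\mid\theta)$ is the conditional entropy of the label given a sample. In both examples, the step moves mass to a region where the components overlap more.

**C.1. Fisher–Rao steps.**

*A scalar overshoot.* With $z$ a scalar standard normal, let

$$h(x):=\mathbb E\log\big(1+e^{-2x(x+z)}\big),\qquad\bar h(x):=\mathbb Eh(x+z).$$

Since $\log(1+y)\le\sqrt y$, we have $0<h(x)\le e^{-x^2/2}$, and the random variable defining $h(x)$ has second moment at most $1$. The function $\bar h$ is positive and smooth, and it decays at a Gaussian rate together with its derivatives.

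Let $b$ minimize $\bar h'$. Then $\bar h'(b)<0$ and $\bar h''(b)=0$. Fix a rational $\lambda\in(0,1)$ with $(1-\lambda)\bar h(0)>\lambda\bar h(b)$. For $a>0$, define

$$\psi(x):=\lambda h(x+b)+(1-\lambda)h(x-a),\qquad T:=\frac a{\lambda|\bar h'(b)|},$$

$$m_*:=-T\,\mathbb E[z\psi(z)]=a-T(1-\lambda)\bar h'(-a),$$

$$v_*^{-1}:=1+T\,\mathbb E[(z^2-1)\psi(z)]=1+T(1-\lambda)\bar h''(-a).$$

As $a\to\infty$, we have $m_*-a\to0$ and $v_*\to1$. Hence

$$c_0:=\mathbb E\psi(m_*+\sqrt{v_*}z)-\mathbb E\psi(z)\longrightarrow(1-\lambda)\bar h(0)-\lambda\bar h(b)>0 .$$

Fix $a$ so that $c_0>0$ and $1/2<v_*<3/2$.

*The mixture.* Let $D\to\infty$ with $\lambda D$ an integer, and put $K=2^D$. Set $a_i=-b$ for $\lambda D$ indices $i\in\{1,\dots,D\}$, and $a_i=a$ for the rest. For $\omega\in\{\pm1\}^D$, let $q_\omega$ be the law of

$$\theta_0=z_0,\qquad\theta_i=\omega_i(z_0-a_i+z_i),\qquad(z_0,\dots,z_D)\sim\mathcal N(0,I).$$

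Its covariance is at most $(D+2)I$. Take $\pi=\mathcal N(0,DI)$. Sign symmetry makes all $\ell_\omega$ equal, so the weights do not change.

Given $\theta$, the signs are independent, and

$$f_\omega+\log K=\sum_{i=1}^D\log\big(1+e^{-2(z_0-a_i)(z_0-a_i+z_i)}\big).\tag{C.2}$$

Conditionally on $z_0$, the summands are independent, with means $h(z_0-a_i)$ and variances at most $1$. Also, $\log(\pi/q_\omega)=\frac12\|z\|^2-\frac1{2D}\|\theta\|^2+\text{const}$ has variance $O(D)$. Therefore

$$\Psi_\omega=-D\psi(z_0)+\text{const}+O_{L^2}(\sqrt D).$$

*The update.* In any affine coordinates that make the component standard normal, the unprojected step (2.2) reads

$$u=\tau\Gamma^{(1)},\qquad I+X=\Big(I-\frac\tau{1+\tau}\Gamma^{(2)}\Big)^{-1},$$

where $\Gamma=(\Gamma^{(1)},\Gamma^{(2)})$. Take $\tau=T/D$. By (A.1), $\tau\Gamma_\omega=-T\,\mathsf P[\psi(z_0)]+O(D^{-1/2})$ in the Fisher norm.

Let $\widetilde q_\omega$ be obtained from $q_\omega$ by changing the law of $z_0$ to $\mathcal N(m_*,v_*)$. The coordinates of $q_\omega^+$ and $\widetilde q_\omega$ differ by $O(D^{-1/2})$. By Lemma A.1 and Pinsker's inequality, their total variation distance is $O(D^{-1/2})$. The new covariance is positive definite and at most $2DI$ for large $D$.

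*The objective.* Each $\mathrm{KL}(q_\omega\|\pi)$ changes by $O(\sqrt D)$. Indeed, $\|X\|_{\rm F}=O(1)$ and the spectrum of $I+X$ stays away from zero, so $\log\det(I+X)=O(\sqrt D)$. Moreover, $\mathbb E\|\theta\|^2/D=O(1)$ before and after the step.

The law of $\theta_0$ does not depend on the label, so (C.2) also holds for $\widetilde q$. The conditional entropy under $\widetilde q$ thus exceeds that under $q$ by exactly $c_0D$.

Couple samples $\theta^+$ and $\widetilde\theta$ with a common label so that they differ with probability $\varepsilon=O(D^{-1/2})$. Conditioning on the indicator of disagreement gives

$$\mathsf H(\omega\mid\widetilde\theta)\le\mathsf H(\omega\mid\theta^+)+\log2+\varepsilon\log K .$$

By (C.1), $\mathcal F(q^+)-\mathcal F(q)\ge c_0D-O(\sqrt D)$. Rescaling $\theta$ by $D^{-1/2}$ commutes with the update and makes the target standard normal. This proves part 1 with $T_1=T\log2$. $\square$

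**C.2. Wasserstein steps.** Rescale space by $\mu^{-1/2}$, which divides $\eta$ by $\mu$. Put $L=\log K$. For $a>0$, take

$$q_1=\mathcal N(0,1),\qquad q_2=\dots=q_K=\mathcal N(a,1/L),\qquad V(\theta)=\frac{\mu\theta^2}2-\frac{L\theta}{4a},$$

and $\eta=T/L$ with $T=4a^2$. First hold the weights and the other components fixed. With $\psi(\theta):=(1-\frac12(\theta-a)^2)_+$,

$$f_1+L=\log\big(1+(K-1)q_2/q_1\big)=L\psi(\theta)+O(\log L+\theta^2).$$

This estimate is uniform when $q_1$ ranges over a compact set of nondegenerate Gaussians. As $K\to\infty$, the output of (2.1) therefore converges to $\mathcal N(m_*,v_*)$, where

$$m_*=a-T\,\mathbb E[z\psi(z)],\qquad v_*=\big(1-T\,\mathbb E[(z^2-1)\psi(z)]\big)^2 .$$

As $a\to\infty$, again $m_*-a\to0$ and $v_*\to1$.

The sum $\sum_{k\ge2}\mathbb E_{q_k}f_k$ depends on $q_1$ only through

$$(K-1)\,\mathbb E_{q_2}\log\Big(1+\frac{q_1}{(K-1)q_2}\Big)\in[0,1].$$

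For large fixed $a$, identity (C.1) thus gives

$$\lim_{K\to\infty}\frac KL\big(\mathcal F(q^+)-\mathcal F(q)\big)=-\frac{m_*}{4a}+\mathbb E\psi(m_*+\sqrt{v_*}z)-\mathbb E\psi(z).$$

The right side does not depend on $\mu$. As $a\to\infty$, it tends to $-\frac14+\mathbb E(1-z^2/2)_+\ge\frac14$. Fix $a$ for which it is positive, and set $T_2=4a^2$. By continuity, the increase persists when $\nu$ and the other stepsizes are positive and small. $\square$

## Appendix D. Proof of the Monte Carlo guarantee

**Lemma D.1.** *Let $B_k$ be given by the smooth rule. Conditionally on the current mixture, for every $s\ge2$,*

$$\Big\|\,\|\widehat\Gamma_k-\Gamma_k\|+|\widehat\ell_k-\ell_k|\,\Big\|_{L^s}\le c\,B_k\,d\,s^{5/2}\sqrt{\Upsilon/J}.$$

*Proof.* Each estimator averages $J$ independent unbiased terms, one for each pair $\pm z_j$. For independent copies $W_j$ of a Hilbert-space-valued $W$, symmetrization and the Kahane–Khintchine inequality give

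$$\Big\|\frac1J\sum_j(W_j-\mathbb EW)\Big\|_{L^s}\le2\sqrt{s/J}\,\|W\|_{L^s}.$$

It suffices to bound each term by $c\sqrt\Upsilon B_kds^2$ in $L^s$. We use the standard bound $\big\|\|z\|\big\|_{L^s}\le c\sqrt{ds}$.

Because of the pairing, $\widehat{\mathbb E}$ and $\widehat{\mathsf P}_1$ are exact on affine functions. We may therefore subtract from $\Phi_k$ its first-order Taylor polynomial at zero. Since $\|\nabla^2\Phi_k\|_{\rm op}\le B_k$, the remainder has absolute value at most $B_k\|z\|^2/2$ and gradient norm at most $B_k\|z\|$. The terms involving $\Phi_k$ have $L^s$ norm at most $cB_kds$.

By Lemma A.2, $\|f_k\|_{L^{2s}}\le2B_ks$. Hölder's inequality bounds $f_k$, $zf_k$ and $(zz^\top-I)f_k$ by $cB_kds^2$ in $L^s$. This settles the first estimator.

The second estimator uses $\nabla f_k=S_k\nabla\log q+z$. The mixture score is the average of the component scores with weights $w_jq_j/q$. Jensen's inequality therefore gives

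$$w_k\,\mathbb E_{q_k}e^{\mu_-\|\nabla\log q\|^2/4}\le\mathbb E_qe^{\mu_-\|\nabla\log q\|^2/4}\le\sum_jw_j\mathbb E_{q_j}e^{\mu_-\|\nabla\log q_j\|^2/4}\le2^{d/2}.$$

The tail argument of Lemma A.2 yields $\|S_k\nabla\log q\|_{L^{2s}(q_k)}^2\le4\Upsilon(d+L_k+s)$. Hence $\nabla f_k$ and $\nabla f_k\,z^\top$ have $L^s$ norm at most $c\sqrt\Upsilon B_kds$. $\square$

*Proof of Theorem 4.1.* Take $s=\log(8KN/\alpha)$. By Lemma D.1 and Markov's inequality, the bound

$$\|\widehat\Gamma_{n,k}-\Gamma_{n,k}\|+|\widehat\ell_{n,k}-\ell_{n,k}|\le\epsilon B_{n,k}$$

fails with conditional probability at most $e^{-s}$. Stop the algorithm at the first failure. A union bound shows that, with probability at least $1-\alpha$, there is no failure in $N$ iterations.

On this event Lemma B.1 applies to both geometries at every step. The rest of the proof is deterministic, so the switching rule may depend on the batch.

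Fix an iteration and let $\xi=\widehat\ell-\ell$. The entropy inequality gives

$$2\nu\langle w^+,\xi\rangle\le\mathsf D^++\sum_kw_k(e^{2\nu\xi_k}-1).$$

Using $e^x-1-x\le\frac12x^2e^{|x|}$, we obtain

$$\langle w^+-w,\xi\rangle\le\frac{\mathsf D^+}{2\nu}+\nu\sum_kw_k\xi_k^2e^{2\nu|\xi_k|}.$$

Put $y_k=(L_k-\log K)_+$. Then $|\xi_k|\le\epsilon(\bar B+y_k)$ and $\sum_kw_ke^{y_k}\le\sum_k(w_k+1/K)=2$. Since $\nu=1/\bar B\le1/3$ and $\epsilon\le1/2$,

$$\xi_k^2e^{2\nu|\xi_k|}\le\epsilon^2\bar B^2e^{1+3y_k/\bar B}\le\epsilon^2\bar B^2e^{1+y_k}.$$

Consequently,

$$\langle w^+-w,\xi\rangle\le\tfrac12\bar B\,\mathsf D^++6\epsilon^2\bar B.$$

By (B.7), the component errors in (B.1) contribute

$$\sum_kw_k^+\,2t_k\zeta_k^2\le\frac{\epsilon^2}{64}(\bar B+\mathsf D^+).$$

Insert both estimates in (B.4). The remaining coefficient of $\mathsf D^+$ is at least $\bar B/2-1-1/256\ge1/4$, so

$$\mathcal E_n\le\mathcal F(q_n)-\mathcal F(q_{n+1})+7\epsilon^2\bar B .$$

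Since $\mathcal E_n\ge0$, this proves the one-step claim. Summing gives $N^{-1}\sum_{n<N}\mathcal E_n\le F_0/N+7\epsilon^2\bar B$. Averaging (B.8), we conclude that

$$\frac1N\sum_{n<N}\mathcal G_n\le34\sqrt{\frac{\kappa\bar BF_0}N}+74\sqrt\kappa\,\frac{F_0}N+\big(3+34\sqrt7+259\big)\sqrt\kappa\,\epsilon\bar B .$$

The last coefficient is less than $370=74\cdot5$, which gives the stated bound. $\square$
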